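# Damping-Weighted Step Overshoot under Load-Side Frequency Control Is of Order $n$ in the Worst Linearized $n$-Bus Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how far frequencies can stray while a power network solves the optimal load control (OLC) problem of Zhao, Topcu, Li and Low. We consider their linearized lossless model, initially at rest and subject to a step disturbance. The damping-weighted norm of the frequency deviations is compared with the value it would take if every bus absorbed its own disturbance without control. We prove that the worst peak of this ratio, over all $n$-bus networks and all admissible convex costs, is of order $n$. It is therefore bounded independently of inertias, line parameters and control gains. Under linear control, or no control, the ratio never exceeds $3+\frac{1}{2\pi}\ln n$. Hence nonlinear load control can enlarge the peak by a factor of order at least $n/\ln n$. The networks that show this are trees with light damping and widely separated time scales.

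## I. Introduction

### A. Motivation

In load-side primary frequency control, each load sets its consumption as an increasing function of its local frequency. Zhao, Topcu, Li and Low [1] showed that such loads and the swing dynamics together form a primal-dual algorithm. It converges to the allocation of least disutility for any strictly convex smooth costs and any capacity limits. The inertias and line parameters enter only as stepsizes, and the final frequency does not depend on them.

Protection equipment, however, reacts to the transient. The simulations in [1] show load control reducing the overshoot, but the theory there does not bound the overshoot in the same generality as it proves convergence. Its Lyapunov function weights frequencies by inertia and omits the frequencies at load buses. The resulting bounds deteriorate as the stepsizes spread apart.

This suggests a question. *Is the peak frequency deviation also bounded independently of the stepsizes and the costs? If so, what does the bound depend on?*

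### B. Summary

OLC supplies its own yardstick. Its objective charges $\frac12\sum_jD_j\omega_j^2$ for the frequency deviations $\omega_j$, where $D_j$ is the damping at bus $j$. If every bus absorbed its own disturbance $P^m_j$ through damping, this charge would be $\frac12\sum_j(P^m_j)^2/D_j$. We study the square root of the ratio of these quantities after a step from rest. In steady state it is at most one.

We show that during the transient it is at most $528n$, and that order $n$ is attained. The upper bound rests on a geometric fact: each time scale contributes a bounded amount to the peak, and distinct active time scales occupy nearly orthogonal directions of the state space. For the lower bound we build a network in which some loads trap the energy of the disturbance at many time scales. Other loads release it later in a cascade.

### C. Prior work and structure of paper

The convergence theory of [1] has been extended to passive dynamic controllers [2] and to on-off loads [3]. The closest work on overshoot is that of Guo, Zhao and Low [4]. They explain the benefit of the controller of [1] when capacity limits do not bind and damping is proportional to inertia. Paganini and Mallada [5] compute transient metrics for linear machines with proportional parameters. Nonlinear models are treated in [6], which certifies frequency limits for a given network, and in [7], which gives parameter-dependent coherence bounds. We know of no earlier bound on the peak that is uniform in both the parameters and the costs.

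For linear systems, bounds of peak gain by order times RMS gain go back to Boyd and Doyle [8]. Our upper bound is a nonlinear counterpart for step inputs. Our bound for linear control, included for comparison, follows the method of LeVeque and Trefethen [9] and Spijker [10].

Comparing a trajectory with its time shift is standard for monotone flows [11], and Lemma 3 uses Minty's parametrization [12]. Lemma 2 is motivated by the screw lines of von Neumann and Schoenberg [13], whose chord lengths are constant in time. Its selection of dominant scales resembles the frequency envelopes of [14].

Section II describes the model. Section III states the results. Section IV proves the upper bounds, and Section V constructs the worst-case network. Section VI concludes. The lemmas are proved in the Appendix.

## II. Network model

We write $|\cdot|$ for the Euclidean norm, $\|x\|_D^2:=x^TDx$, and $[x]_a^b:=\max\{\min\{x,b\},a\}$.

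The network is a connected graph on $n$ buses with incidence matrix $C$. Each line has a parameter $B_{ij}>0$, and each bus has a damping $D_j>0$. The inertia $M_j$ is positive at generator buses and zero at load buses. Let $B,D,M$ be the corresponding diagonal matrices. In the model of [1], the deviations $\omega$, $P$, $d$ of the frequencies, branch flows and controllable loads satisfy

$$M\dot\omega=P^m-D\omega-d-CP,\qquad \dot P=BC^T\omega, \tag{1}$$

$$d_j=\operatorname*{arg\,min}_{\underline d_j\le y\le\overline d_j}\ \big(c_j(y)-\omega_jy\big). \tag{2}$$

The disturbance $P^m\neq0$ is constant. The network starts from rest, so $P(0)=0$ and $\omega_j(0)=0$ at generator buses.

**Condition 1.** Each cost $c_j$ is strictly convex and twice continuously differentiable on a compact interval $[\underline d_j,\overline d_j]\ni0$, and attains its minimum over that interval at $0$.

The last requirement says that the network was in equilibrium before the disturbance. Under Condition 1, $d_j$ is a bounded, continuous, nondecreasing function of $\omega_j$ that vanishes at $0$.

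Define the state $z:=(M^{1/2}\omega,\,B^{-1/2}P)$. Since $P$ stays in the range of $BC^T$, the state stays in a subspace of dimension at most $2n-1$. The difference $\Delta$ of two solutions satisfies

$$\tfrac12\tfrac{d}{dt}|\Delta z|^2=\Delta\omega^T(\Delta P^m-D\Delta\omega-\Delta d)\le\Delta\omega^T\Delta P^m-\|\Delta\omega\|_D^2. \tag{3}$$

At a load bus, (1)–(2) determine $\omega_j$ as a Lipschitz function of $P$. Solutions therefore exist for all $t\ge0$, with $\omega$ continuous. They are unique by (3).

## III. Overshoot of primary frequency control

### A. The overshoot ratio

By [1, Theorem 1], the pair $(d,\hat d)$ with $\hat d:=D\omega$ converges to the solution of

**OLC:**
$$\min_{\underline d\le d\le\overline d,\ \hat d}\ \sum_j\Big(c_j(d_j)+\frac{\hat d_j^2}{2D_j}\Big)\quad\text{subject to}\quad\sum_j(d_j+\hat d_j)=\sum_jP^m_j .$$

The point $(0,P^m)$ is feasible, so the limiting frequency satisfies $\|\omega^*\|_D\le\|P^m\|_{D^{-1}}$. We define the worst-case overshoot ratio

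$$\rho(n):=\sup\ \sup_{t\ge0}\frac{\|\omega(t)\|_D}{\|P^m\|_{D^{-1}}}.$$

The outer supremum is over all $n$-bus networks, all parameters $M,D,B$, all costs satisfying Condition 1, and all step disturbances.

### B. Main results

All three theorems concern the response of (1) to a step from rest.

**Theorem 1.** *There is an absolute constant $\lambda>0$ such that, for all $n\ge1$,*
$$\lambda n\le\rho(n)\le528\,n .$$
*For all large $n$ the lower bound is realized on a tree with a single load bus $0$, which is the only disturbed bus. There $P^m_0<0$, and yet $\omega_0(t)\ge\lambda n|P_0^m|/D_0$ at some time $t$.*

**Theorem 2.** *If (2) is replaced by $d_j=\alpha_j\omega_j$ with arbitrary $\alpha_j\ge0$, then for all $t\ge0$,*
$$\|\omega(t)\|_D\le\Big(3+\frac{\ln n}{2\pi}\Big)\|P^m\|_{D^{-1}} .$$

Let $A(t,\delta):=\frac1\delta\int_t^{t+\delta}\omega(s)\,ds$ denote the frequency averaged over a window.

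**Theorem 3.** *Under (2) and Condition 1, for every network and all $0<\delta\le t$,*
$$\|A(t,\delta)\|_D\le\Big(\sqrt2+\frac14\Big\lceil\log_2\frac t\delta\Big\rceil\Big)\|P^m\|_{D^{-1}} .$$

### C. Implications

1. *Independence of stepsizes.* Every bus, with or without inertia, satisfies $|\omega_j(t)|\le528\,nD_j^{-1/2}\|P^m\|_{D^{-1}}$. This holds for all inertias, lines, gains and capacities.

2. *Load control can enlarge the peak.* Theorem 2 includes the uncontrolled case $\alpha=0$. On the trees of Theorem 1, switching on (2) therefore multiplies the peak of $\|\omega\|_D$ by a factor of order at least $n/\ln n$. The same is true of the peak of $|\omega_0|$.

3. *Linear analysis misses the worst case.* To reach an overshoot ratio $H$, a linearly controlled network needs exponentially many buses in $H$. With general convex costs and capacity limits, $O(H)$ buses suffice.

4. *Large peaks are brief.* Theorem 3 does not involve $n$. For example, the ratio for 250 ms averages stays below $3.2$ during the first 32 s on any network.

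**Remark 1.** Theorem 1 is sharp in order only. Our $\lambda$ is very small, and the networks behind it have nearly undamped buses and exponentially spread time scales. They limit what can be guaranteed under the hypotheses of [1] and are not meant to resemble existing grids.

## IV. Overshoot analysis

Throughout this section let $\|P^m\|_{D^{-1}}=1$. This loses no generality, since the control laws can be rescaled with the disturbance. The upper bound in Theorem 1 has two steps.

1. Lemma 1: halving an averaging window changes the average by at most a normalized chord of the state trajectory.
2. Lemma 2: the sum of these chords over all dyadic scales is bounded by a multiple of the state dimension.

**Lemma 1.** *For each $\delta>0$, the quantity $|z(t+\delta)-z(t)|^2$ is nonincreasing in $t\ge0$ and at most $\delta/2$. Moreover*
$$\|A(t,\delta)\|_D\le\sqrt{1+t/\delta},\qquad\|A(t,2\delta)-A(t,\delta)\|_D\le\frac{|z(t+\delta)-z(t)|}{\sqrt{8\delta}}\le\frac14 .$$

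*Proof of Theorem 3.* Let $k=\lceil\log_2(t/\delta)\rceil$. Then $\|A(t,2^k\delta)\|_D\le\sqrt2$. Each of the $k$ halvings adds at most $1/4$. ∎

This bound diverges as $\delta\to0$. The next lemma shows that, in finite dimension, the scales cannot all contribute.

**Lemma 2.** *Let $y:[0,\infty)\to\mathbb R^N$. Suppose that, for each $\delta>0$, $|y(t+\delta)-y(t)|^2$ is nonincreasing in $t$ and at most $\delta$. Then*
$$\sum_{k\ge0}2^{k/2}\,|y(1+2^{-k})-y(1)|\le12\,(88N+13).$$

*Proof of the upper bound in Theorem 1.* Fix $t>0$. By Lemma 1, the curve $y(s):=\sqrt{2/t}\,z(ts)$ satisfies the hypothesis of Lemma 2 with $N=2n-1$. Since $A(t,2^{-k}t)\to\omega(t)$,
$$\|\omega(t)\|_D\le\sqrt2+\frac14\sum_{k\ge1}2^{k/2}|y(1+2^{-k})-y(1)|\le\sqrt2+264N+39\le528\,n .$$
The case $t=0$ follows by continuity. ∎

**Remark 2.** The proof does not use the network structure. It gives the bound $264N+41$ for any time-invariant system with an $N$-dimensional state that satisfies the inequality in (3), starts from a zero equilibrium, and has a continuous step response.

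*Proof of Theorem 2.* Let $G(s):=(sM+D+\operatorname{diag}(\alpha)+CBC^T/s)^{-1}$. For $\operatorname{Re}s>0$ the Hermitian part of $G(s)^{-1}$ is at least $D$. Hence $2D^{1/2}G(s)D^{1/2}-I$ is a contraction.

Put $\eta:=D^{-1/2}P^m$ and take any real unit vector $\xi$. The function
$$S(s):=\xi^T\big(2D^{1/2}G(s)D^{1/2}-I\big)\eta$$
is rational of degree at most $2n-1$, and $|S|\le1$ on the closed right half-plane. For $t>0$, Laplace inversion gives
$$2\xi^TD^{1/2}\omega(t)-\xi^T\eta=\frac1{2\pi i}\int_\Gamma S(s/t)\,e^s\,\frac{ds}s .$$
Here $\Gamma$ is the imaginary axis with $[-i,i]$ replaced by the right unit semicircle.

The semicircle contributes at most $e/2$. The segments $1\le|s|\le n$ contribute at most $\frac1\pi\ln n$.

For the tails we use Spijker's lemma [10]: a rational function of degree $N$ that is bounded by $1$ on a circle maps it to a curve of length at most $2\pi N$. By a Möbius map the same holds for the imaginary axis. After one integration by parts, the tails $|s|\ge n$ therefore contribute at most
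$$\frac{4+2\pi(2n-1)}{2\pi n}\le2 .$$
Thus $2\xi^TD^{1/2}\omega(t)\le3+e/2+\frac1\pi\ln n$. Maximizing over $\xi$ proves the claim. ∎

## V. Case study: a worst-case network

We now prove the lower bound in Theorem 1. The network consists of a load bus, called the *hub*, with $K$ copies of one *stage* attached to it. Each copy runs much faster than the previous one. The trajectory has three phases.

1. The hub's load holds its frequency constant. Every stage is left oscillating in a way that sends no net power to the hub (Lemma 4).
2. The hub's load returns to zero, and the hub's frequency begins to rise slowly (Lemma 5).
3. This rise makes a load in stage 1 act briefly. The resulting pulse at the hub triggers stage 2, and so on. Each pulse arrives at the top of the previous one (Lemmas 6 and 7).

### A. Ideal trajectories

Let the hub be bus $0$, with $D_0=1$. All other buses are generator buses, and for now they have $D_j=0$.

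An *ideal trajectory* on $[0,T]$ is a solution of (1) from rest, in the almost-everywhere sense, with $\omega,P$ Lipschitz and $d$ bounded, such that every set
$$\{(\omega_j(t),d_j(t)):0\le t\le T\}\cup\{(0,0)\}$$
is monotone. This means that $(\omega-\omega')(d-d')\ge0$ for any two of its points. The next lemma lets us design the trajectory first and obtain the costs afterwards.

**Lemma 3.** *Given an ideal trajectory, there are dampings $D_j>0$ for $j\ne0$ and costs satisfying Condition 1 such that the hub frequency under (1)–(2) reaches at least the ideal value $\omega_0(T)$ minus $1$.*

It is convenient to use the *level* $v_j:=\omega_j+1$. Generator buses start at level $1$.

### B. The network

A stage has six buses. Three form a chain attached to the hub, and we call the far end of the chain the *gate*. The other three are *leaves*, each attached directly to the hub.

**Lemma 4.** *The inertias and lines of a stage can be chosen so that the following hold, with rationally independent $\nu_1,\nu_2,\nu_3>0$ and constants $a\in(0,1)$ and $\tau>0$.*

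*(a) Without loads, the transfer function from the hub's frequency to that of any bus of the stage has the form $\sum_i\gamma_i\nu_i^2/(s^2+\nu_i^2)$ with $\sum_i\gamma_i=1$. For the gate, all $\gamma_i\ne0$.*

*(b) Hold the hub at level $0$, and start the stage at level $1$ with zero flows. There is a motion $\bar v$, with loads only at the leaves, in which:*

- *the gate has level $p(t):=\sum_i\gamma_i\cos\nu_it$;*
- *each leaf has level at least $-a$, and its load is nonpositive and vanishes when its level exceeds $-a$;*
- *the loads and the total flow $u(t)$ into the hub vanish after a finite time.*

*(c) Attach the stage alone to the hub, with no loads or disturbance. Give the gate unit initial frequency, with all other states zero. The hub's frequency $h$ then satisfies $h(0)=0$, $h>-80$ on $[0,\tau)$, and $h(\tau)=-80$.*

We fix this stage, and write $m$ for the inertia of its gate and $\gamma_i$ for the gate's coefficients. **From now on, constants in $O(\cdot)$ depend only on this stage.** In particular they do not depend on $K$.

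Let $R$ be large and $\Omega_k\in[R^k,2R^k]$ for $k=1,\dots,K$. Stage $k$ is the fixed stage with inertias divided by $\Omega_k$ and line parameters multiplied by $\Omega_k$. It runs $\Omega_k$ times faster.

One further bus, the *anchor*, is joined to the hub by a line with parameter $\sigma\le1/R$. Its load always equals its inflow. Its frequency thus stays at $0$, and its set of points is monotone. The only disturbance is $P_0^m=-1-b$.

**Lemma 5.** *Let $R$ be large, and let $t_0$ be large in terms of $\sigma$. There are $b=\sigma t_0+O(\sigma)>0$, a time $t_b\le t_0+3/2$, and an ideal trajectory on $[0,t_0+4]$ with the following properties.*

*(a) The gate loads are zero. The leaf loads are those of Lemma 4(b), rescaled in time, and vanish after $t_0$. The hub's load is nonpositive and vanishes after $t_b$.*

*(b) The hub's level $X_0$ satisfies $X_0(0)=0$ and $0\le\dot X_0\le2\sigma$. After $t_b$ it satisfies $\dot X_0\ge\sigma/2$.*

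*(c) Each bus $j$ of stage $k$ has level $\bar v_j(\Omega_kt)+X_0(t)+O(\sigma/R)$.*

We call this trajectory the *background*. To it we will add the response to gate loads of the *linear network*, by which we mean (1) with no disturbance, no other loads, and the anchor's frequency held at $0$.

**Lemma 6.** *In the linear network, give gate $k$ unit initial frequency, with all other states zero. Let $h_k$ be the hub's frequency. Then, for all $t,t'\ge0$:*

*(a) $h_k(t)=O(1)$ and $h_k(t)-h_k(t')=O(\sqrt{\Omega_k|t-t'|})$.*

*(b) $h_k(t)=h(\Omega_kt)+O(R^{-1/2})$ if $\Omega_kt\le\tau+1$.*

*(c) Each frequency in stage $l$ is $O(R^{-(k-l)/2})$ if $l\le k$, and is $h_k(t)+O(R^{-(l-k)/2})$ if $l>k$. The frequency of gate $k$ is at most $1$ in modulus.*

The oscillation $p$ serves as a clock, because its highest peaks are narrow and far apart. Put
$$p^*:=\sum_i|\gamma_i|,\qquad\kappa:=\sum_i|\gamma_i|\nu_i^2,\qquad w:=\sqrt{2\varepsilon/\kappa}.$$

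**Lemma 7.** *For every $H>0$ and all small $\varepsilon>0$, there is $\ell$ such that each interval of length $\ell$ contains a point $s$ with $p(s)\ge p^*-\varepsilon$ and*
$$p(s+r)\ge p(s)-\varepsilon\quad(|r|\le w),\qquad p(s+r)\le p(s)-5\varepsilon\quad(4w\le|r|\le H).$$

### C. The cascade

*Proof of the lower bound in Theorem 1.*

**Parameters.** Choose $R$ large in terms of the fixed stage. Then choose $\varepsilon$ so small that $\sigma:=\varepsilon\sqrt R\le1/R$, that $w\le R^{-1/2}$, and that Lemma 7 applies with $H=4R(\tau+1)$. Then choose $t_0\ge\ell$ large enough for Lemma 5. None of these choices depends on $K$.

Set $t_1:=t_0+3$. Given $t_k$, choose $\Omega_k\in[R^k,2R^k]$ so that $\Omega_kt_k$ is one of the points of Lemma 7. Put
$$p_k:=p(\Omega_kt_k),\qquad t_{k+1}:=t_k+\tau/\Omega_k,\qquad T:=t_{K+1}.$$
Then $T\le t_k+2\tau/\Omega_k\le t_0+4$. Define
$$W_k:=[t_k-\tau/\Omega_k,\ T],\qquad I_k:=[t_k-4w/\Omega_k,\ t_k+4w/\Omega_k].$$
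The windows $W_k$ are nested. The interval $I_k$ lies in $W_k$ and ends before $W_{k+1}$ begins.

**Gate loads.** We add the gate loads to the background in order. Let $X_k$ be the hub's level once the first $k$ have been added, and put $L_k:=X_{k-1}(t_k)$. The load at gate $k$ is zero outside $I_k$. On $I_k$ it is the following Lipschitz feedback of the gate's own level $v$:
$$d=\frac{m\varepsilon}{16w}\Big[\frac{v-\theta_k}{\varepsilon}\Big]_0^1,\qquad\theta_k:=L_k+p_k-3\varepsilon. \tag{4}$$
Later gates act only after $I_k$, so (4) remains valid on $I_k$ in the final motion.

The impulse of this load per unit inertia is $J_k:=(\Omega_k/m)\int d\,dt$, and $0\le J_k\le\varepsilon/2$. Superposition, Lemmas 5 and 6, and summation of geometric series give three estimates.

- **(E1)** On $[0,T]$, each bus $j$ of stage $k$ has level $\bar v_j(\Omega_kt)+X_{k-1}(t)+O(\varepsilon)$. At the gate the remainder is at most $\varepsilon/2+O(\varepsilon R^{-1/2})$ in modulus.
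- **(E2)** On $W_k$ we have $X_{k-1}=L_k+O(\varepsilon R^{-1/2})$.
- **(E3)** The difference $X_k-X_{k-1}$ is zero before $I_k$ and is $O(\varepsilon)$ throughout. For $t\le t_{k+1}$ it equals $-J_kh(\Omega_k(t-t_k))+O(\varepsilon R^{-1/2})$.

In (E3), $h$ is extended by zero to negative times, and we used that $h$ is Lipschitz and $w\le R^{-1/2}$.

**Each stage raises the hub.** By (E1) and (E2), the level of gate $k$ on $W_k$ is within $\varepsilon$ of $p(\Omega_kt)+L_k$. By Lemma 7 it is at least $\theta_k+\varepsilon$ when $\Omega_k|t-t_k|\le w$. Hence $J_k\ge\varepsilon/8$, and (E2) and (E3) give
$$L_{k+1}=L_k+80J_k+O(\varepsilon R^{-1/2})\ge L_k+9\varepsilon. \tag{5}$$
We also have
$$X_k(t)\le L_{k+1}+\varepsilon\qquad\text{for }t\le t_{k+1}. \tag{6}$$
For $k=0$ this holds because $X_0$ is nondecreasing. For $k\ge1$ and $t\in W_k$ it follows from (E2), (E3), (5) and $-h\le80$ up to time $\tau$. Before $W_k$ it follows by induction, since $X_k=X_{k-1}$ there.

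**The gates are monotone.** We claim that gate $k$ has level at most $\theta_k$ outside $I_k$. Then (4) holds on all of $[0,T]$. The gate's points, including the initial point $(0,0)$, then lie on a nondecreasing graph.

Let $s_1:=t_1-1$, and for $k\ge2$ let $s_k$ be the left end of $W_{k-1}$.

For $t\le s_k$ we have $X_{k-1}(t)\le L_k-8\varepsilon$. When $k=1$ this follows from Lemma 5(b) and $\sigma/2\ge8\varepsilon$. When $k\ge2$ it follows from $X_{k-1}(t)=X_{k-2}(t)$, (5) and (6). By (E1) the gate's level is at most $p^*+L_k-7\varepsilon<\theta_k$.

For $t\ge s_k$ outside $I_k$ we have $4w\le\Omega_k|t-t_k|\le H$, so $p(\Omega_kt)\le p_k-5\varepsilon$. Also $X_{k-1}\le L_k+\varepsilon$ by (6) and (E2). By (E1) the gate's level is at most $\theta_k$. This proves the claim.

**The hub and the leaves are monotone.** Before $W_1$ the motion is the background, which is ideal. On $W_1$ we have $X_k\ge L_1-O(\varepsilon)$ for every $k$. For $k=0$ this is (E2). Otherwise, given $t$, let $l\le k$ be the largest index with $t\in W_l$. Then $X_k(t)=X_l(t)\ge L_l-O(\varepsilon)$ by (E2) and (E3), and $L_l\ge L_1$.

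Lemma 5(b) gives $L_1\ge X_0(t_b)+\varepsilon\sqrt R/2$. For large $R$, the hub's level on $W_1$ therefore exceeds $X_0(t_b)$, and by (E1) each leaf's level exceeds $-a$. The loads at these buses are zero on $W_1$. They are never positive, and they were negative only at levels at most $X_0(t_b)$ and $-a$ respectively. Their sets of points thus remain monotone.

**The resulting peak.** The motion is an ideal trajectory. By (5), $\omega_0(T)=L_{K+1}-1\ge9\varepsilon K-1$. Lemma 3 gives an admissible tree with $6K+2$ buses on which
$$\sup_t\frac{D_0\,\omega_0(t)}{|P^m_0|}\ge\frac{9\varepsilon K-2}{1+b}.$$
Here $\varepsilon$ is fixed and $b$ is bounded independently of $K$. Other values of $n$ are obtained by using up to six anchors whose line parameters sum to $\sigma$. This proves the claim for large $n$.

Finally, $\rho(n)\ge1$ for every $n$, because a network of load buses with $\underline d=\overline d=0$ has $\omega(0)=D^{-1}P^m$. Decreasing $\lambda$ covers the remaining $n$. ∎

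## VI. Conclusion

We have shown that, in the linearized model of load-side primary frequency control, the damping-weighted overshoot after a step from rest is bounded in terms of the number of buses alone. The worst case is of order $n$ for general convex costs and at most logarithmic for linear control. Loads that guarantee convergence to the optimum can therefore make the transient much worse, although only briefly. We have not determined the best constants, or the growth rate when all buses have comparable damping.

## Appendix: Proofs of lemmas

### 1) Proof of Lemma 1

Apply (3) to the trajectory and the undisturbed zero solution. This gives
$$\tfrac12\tfrac d{dt}|z|^2\le\|\omega\|_D-\|\omega\|_D^2\le\min\Big\{\tfrac14,\ \tfrac12\big(1-\|\omega\|_D^2\big)\Big\}.$$
Hence $|z(\delta)|^2\le\delta/2$ and $\int_0^{t+\delta}\|\omega\|_D^2\le t+\delta$. The latter and Cauchy–Schwarz give the bound on $A(t,\delta)$.

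Now apply (3) to the trajectory and its shift by $\delta$, for which $\Delta P^m=0$. It follows that $|z(t+\delta)-z(t)|^2$ is nonincreasing, and that
$$\int_t^\infty\|\omega(s+\delta)-\omega(s)\|_D^2\,ds\le\tfrac12|z(t+\delta)-z(t)|^2 .$$
Since $A(t,2\delta)-A(t,\delta)=\frac1{2\delta}\int_t^{t+\delta}(\omega(s+\delta)-\omega(s))\,ds$, Cauchy–Schwarz gives the last claim. ∎

### 2) Proof of Lemma 2

Put $\delta_k:=2^{-k}$, $f_k(t):=y(t+\delta_k)-y(t)$ and $\phi(t,\delta):=|y(t+\delta)-y(t)|^2$.

*Choice of a time.* For $k<l$ let
$$q_{kl}(t):=\langle f_k(t),f_l(t)\rangle=\tfrac12\big[\phi(t,\delta_k)+\phi(t,\delta_l)-\phi(t+\delta_l,\delta_k-\delta_l)\big].$$
By hypothesis $q_{kl}$ has total variation at most $\delta_k$. So $e_{kl}(t):=|q_{kl}(t+\delta_l)-q_{kl}(t)|$ has integral at most $\delta_k\delta_l$, and
$$\int_0^1\sum_{k<l}\frac{e_{kl}(t)}{(\delta_k\delta_l)^{3/4}}\,dt\le\sum_{k<l}(\delta_k\delta_l)^{1/4}<20 .$$
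Fix $t\in[0,1]$ such that $e_{kl}(t)\le20(\delta_k\delta_l)^{3/4}$ for all $k<l$. Write $f_k=f_k(t)$ and $a_k:=|f_k|/\sqrt{\delta_k}\le1$. Since $|f_k(1)|\le|f_k|$, it suffices to bound $\sum_ka_k$.

*Near orthogonality.* For $l\ge1$ let $g_l:=f_l(t+\delta_l)-f_l=f_{l-1}-2f_l$. For $k<l$ we have $f_k(t+\delta_l)-f_k=f_l(t+\delta_k)-f_l$, and therefore
$$q_{kl}(t+\delta_l)-q_{kl}(t)=\langle f_k,g_l\rangle+\big\langle f_l(t+\delta_k)-f_l,\ f_l(t+\delta_l)\big\rangle .$$
As $|f_l(\cdot)|$ is nonincreasing, $|\langle f_k,g_l\rangle|\le2|f_l|^2+e_{kl}(t)$. Using this for $k-1$ and $k$ gives
$$|\langle g_k,g_l\rangle|\le6|f_l|^2+80(\delta_k\delta_l)^{3/4},\qquad1\le k<l. \tag{7}$$

*Dominant scales.* Call $k$ *dominant* if $a_j\le2^{|j-k|/4}a_k$ for all $j\ge0$. Given $j$, any $k$ that maximizes $2^{-|j-k|/4}a_k$ is dominant by the triangle inequality, and it satisfies $a_j\le2^{-|j-k|/4}a_k$. Since $\sum_{i\in\mathbb Z}2^{-|i|/4}<12$,
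$$\sum_ja_j\le12\sum_{k\text{ dominant}}a_k .$$
The indices with $a_k\le\delta_k^{1/8}$ contribute less than $13$ to the last sum. Let $\mathcal K$ be the set of the other dominant indices, and note that $0\notin\mathcal K$. It remains to show that $\mathcal K$ has at most $88N$ elements.

*Counting.* For $k\in\mathcal K$, dominance gives $|f_{k-1}|\le2^{3/4}|f_k|$. Hence $|g_k|\ge(2-2^{3/4})|f_k|>|f_k|/\sqrt{10}$. For $k<l$ in $\mathcal K$ we also have $|f_l|\le2^{-(l-k)/4}|f_k|$ and $|f_k||f_l|\ge(\delta_k\delta_l)^{5/8}$. By (7),
$$\frac{|\langle g_k,g_l\rangle|}{|g_k||g_l|}\le60\cdot2^{-(l-k)/4}+800(\delta_k\delta_l)^{1/8}\le860\cdot2^{-(l-k)/8}.$$
Take finitely many indices of $\mathcal K$ in one residue class modulo $88$. In the Gram matrix of the unit vectors $g_k/|g_k|$, the off-diagonal entries of each row have absolute sum at most $2\cdot860/(2^{11}-1)<1$. These vectors are thus linearly independent. So each class has at most $N$ elements. ∎

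### 3) Proof of Lemma 3

On a monotone set, both coordinates are nondecreasing 1-Lipschitz functions of their sum $\xi$. Extend these two functions to $\mathbb R$, keeping both properties. Choose $Q>0$ so that $|\xi|\le Q$ on all the sets.

Fix $\eta\in(0,1)$. Mollify each function, add a small positive multiple of $\xi$, and subtract the value at $0$. This gives smooth functions $U_j,F_j$ with positive derivatives and $U_j(0)=F_j(0)=0$. We can arrange that on $[-Q,Q]$ they are within $\eta$ of the frequency and load coordinates respectively.

Define $c_j':=U_j\circ F_j^{-1}$ on $F_j([-Q,Q])$. Condition 1 then holds, and the loads are bounded uniformly in $\eta$. Set $D_j:=\eta$ for $j\ne0$.

Let $\Delta$ denote the actual trajectory minus the ideal one. Every ideal point is within $\eta$, in each coordinate, of the graph of (2). Hence $\Delta\omega_j\Delta d_j\ge-Q_1\eta(1+|\Delta\omega_j|)$. The computation in (3), with the added damping included, yields
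$$\tfrac12\tfrac d{dt}|\Delta z|^2+(\Delta\omega_0)^2\le Q_2\,\eta\,\big(1+|\Delta z|^2+(\Delta\omega_0)^2\big).$$
Here $Q_1,Q_2$ do not depend on $\eta$. By Grönwall's inequality, $\Delta\omega_0\to0$ in $L^2(0,T)$ as $\eta\to0$. The ideal $\omega_0$ is continuous, so the claim holds for small $\eta$. ∎

### 4) Proof of Lemma 4

By the intermediate value theorem there is $a\in(0,1)$ with
$$\arccos(-a)+\sqrt{1-a^2}/a=2\pi. \tag{8}$$
Going outward from the hub, give the chain the line parameters $\Lambda\beta,\ \Lambda\zeta^2,\ \Lambda$ and the inertias $\Lambda\zeta^2,\ \Lambda,\ \Lambda\zeta^{-2}$. We will choose $\zeta$, then $\beta$, then $\Lambda$.

*Part (a).* With the hub held fixed, the squared natural frequencies $\nu_1^2<\nu_2^2<\nu_3^2$ of the chain are the eigenvalues of a positive definite irreducible tridiagonal matrix. They are simple and independent of $\Lambda$, and the eigenvectors have nonzero end entries. Expansion in these eigenvectors gives (a) for the chain. It also shows that the transfer function from the hub's frequency to the flow into the chain is $\Lambda Y(s)$, where
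$$Y(s)=\sum_{i=1}^3\frac{y_i\nu_is}{s^2+\nu_i^2},\qquad y_i>0 .$$
Give leaf $i$ the line parameter $\Lambda y_i\nu_i/a$ and the inertia $\Lambda y_i/(a\nu_i)$. Its transfer function is $\nu_i^2/(s^2+\nu_i^2)$. The transfer function from the hub's frequency to the total flow into the leaves is $\Lambda Y/a$.

The $\nu_i$ are analytic in $\beta>0$. As $\beta\to\infty$, only $\nu_3$ is unbounded. As $\beta\to0$, only $\nu_1$ tends to $0$. So no nontrivial integer relation holds identically in $\beta$. The $\nu_i$ are therefore rationally independent for all but countably many $\beta$.

*Part (b).* The hub's frequency makes a step of $-1$. The gate then has level $p(t)$, and the chain sends the flow $\Lambda\sum_iy_i\sin\nu_it$ into the hub.

For leaf $i$ use the time $r=\nu_it$. Measure its load $d$ and its flow $q$ into the hub in units of $\Lambda y_i/a$. Then $q'=v$ and $v'=-q-d$.

Take $d=0$ until $r=\arccos(-a)$, so that $v=\cos r$ and $q=\sin r$. Next take $d=-q\le0$. This holds $v$ at $-a$ while $q$ decreases at rate $a$. By (8), $q$ reaches $0$ at $r=2\pi$. From then on take $d=0$, so that $v=-a\cos r$ and $q=-a\sin r$. The leaf now sends $-\Lambda y_i\sin\nu_it$ into the hub, which cancels the $i$th term of the chain's flow.

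*Part (c).* First detach the chain from the hub. Its nonzero natural frequencies satisfy $\mu_\pm^2=1+\zeta^2\pm\zeta$. Given unit initial frequency at the gate, the frequency $h_0$ at the other end has Laplace transform $\hat h_0=1/\big(s(s^2+\mu_+^2)(s^2+\mu_-^2)\big)$. Thus
$$h_0(t)=\frac1{\mu_+^2\mu_-^2}+\frac1{2\zeta}\Big(\frac{\cos\mu_+t}{\mu_+^2}-\frac{\cos\mu_-t}{\mu_-^2}\Big).$$
The time average of $h_0(t)(1+\cos\mu_-t)$ is $(\mu_+\mu_-)^{-2}-1/(4\zeta\mu_-^2)$, which tends to $-\infty$ as $\zeta\to0$. Fix $\zeta$ with $\inf h_0<-81(1+1/a)$. Then fix $\beta$ as in part (a).

With the stage attached, the chain sends $\Lambda Y(\hat h_0-\hat h)$ into the hub, and the leaves draw $\Lambda Y\hat h/a$. Power balance at the hub gives
$$\hat h=\frac{\hat h_0}{1+1/a+1/(\Lambda Y)} .$$
On the line $\operatorname{Re}s=1$ we have $\operatorname{Re}Y>0$, and $\hat h_0$ is integrable. By dominated convergence, $h\to h_0/(1+1/a)$ pointwise as $\Lambda\to\infty$. Fix $\Lambda$ with $\inf h<-80$, and let $\tau$ be the first time at which $h=-80$. ∎

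### 5) Proof of Lemma 5

Write $x=X_0$, and let $u_k$ be the flow from stage $k$ into the hub. Power balance at the hub reads
$$d_0=\sigma\int_0^t(1-x)\,dt'+\sum_ku_k-x-b. \tag{9}$$
Write the levels in stage $k$ as $\bar v_j(\Omega_kt)+\tilde v_j(t)$. Then $\tilde v$ is the linear response of the stage to $x$. We prescribe $x$ up to time $t_b$ and let (9) define $d_0$.

*Up to $t_0$.* Take $x=0$, so that $\tilde v=0$ and $u_k=u(\Omega_kt)$. The function $u$ is Lipschitz, vanishes at $0$, and has bounded support. Since the $\Omega_k$ grow geometrically, $\sum_ku_k$ is $O(1)$ and vanishes after a time $O(1)$. If $t_0$ is large in terms of $\sigma$, it follows that $d_0(t)\le d_0(t_0)$ on $[0,t_0]$.

*From $t_0$ to $t_b$.* Take $x=\sigma r^2/2$ with $r=t-t_0$. By Lemma 4(a), a bus $j$ of stage $k$, with coefficients $\gamma_{ji}$, has
$$\tilde v_j=x-\sigma\sum_i\gamma_{ji}\frac{1-\cos\nu_i\Omega_kr}{\nu_i^2\Omega_k^2}. \tag{10}$$
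Now $u_k=-\sum_jM_j\dot{\tilde v}_j$, summed over stage $k$. So $u_k$ and $\dot u_k$ are $O(\sigma/\Omega_k)$ for $r\le2$, and
$$\dot d_0=\sigma\big(1-r+O(1/R)\big).$$
Let $t_b$ be the first zero of $\dot d_0$ after $t_0$. Then $t_b\le t_0+3/2$, and both $x$ and $d_0$ increase on $[t_0,t_b]$. Choose $b$ so that $d_0(t_b)=0$. This gives $b=\sigma t_0+O(\sigma)$.

*After $t_b$.* Take $d_0=0$, and let (9) determine $x$. Since $\dot d_0(t_b)=0$, the derivative $\dot x$ is continuous at $t_b$. Set $\tilde v=x$ at the hub and $\tilde v=1$ at the anchor, and define
$$E_2:=\sum_jM_j\ddot{\tilde v}_j^{\,2}+\sum_{(i,j)}B_{ij}(\dot{\tilde v}_i-\dot{\tilde v}_j)^2 .$$
This is continuous at $t_b$, where it is $O(\sigma^2/R)$ by (10) and $\sigma\le1/R$. Afterwards it is nonincreasing by (3), because the second derivatives solve the linear network.

On any line of stage $k$, the quantity $B_{ij}(\tilde v_i-\tilde v_j)$ equals, up to sign, the sum of $M\ddot{\tilde v}$ over the buses beyond that line. By Cauchy–Schwarz it is $O(\sqrt{E_2/\Omega_k})$. Together with (10), this proves (c). It also gives $\sum_k\dot u_k=O(\sigma/R)$. Hence $\dot x=\sigma(1-x+O(1/R))$, which proves (b).

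*Monotonicity.* The hub's set is monotone by construction, and adding the point of level $1$ and load $0$ preserves this because $x(t_b)<1$. A leaf of stage $k$ has
$$\tilde v(t)=\int_0^t\big(1-\cos\nu_i\Omega_k(t-t')\big)\,\dot x(t')\,dt'\ge0 .$$
Its level thus stays at least $-a$. Its load is nonpositive, and is nonzero only before $t_0$ and at level $-a$. So its set is monotone. The gates have zero load. ∎

### 6) Proof of Lemma 6

Consider
$$E_0:=\sum_jM_j\omega_j^2+\sum_{(i,j)}\frac{P_{ij}^2}{B_{ij}},\qquad E_1:=\sum_jM_j\dot\omega_j^2+\sum_{(i,j)}B_{ij}(\omega_i-\omega_j)^2 .$$
They satisfy $\dot E_0=-2h_k^2$ and $\dot E_1=-2\dot h_k^2$. Initially $E_0=m/\Omega_k$ and $E_1=O(\Omega_k)$.

The bound on $E_0$ shows that the frequency of gate $k$ is at most $1$ in modulus. It also shows that all frequencies and flows in a stage $l\le k$ are $O(\sqrt{\Omega_l/\Omega_k})$, and that the anchor's flow is $O(R^{-1/2})$.

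For $l>k$, the bound on $E_1$ shows that the frequency differences across the lines of stage $l$ are $O(\sqrt{\Omega_k/\Omega_l})$. The same holds for the products $M_j\dot\omega_j$ in that stage, and hence for its flows. This proves (c).

The hub's frequency equals its total inflow, so $h_k=O(1)$. Since $\int_0^\infty\dot h_k^2=O(\Omega_k)$, Cauchy–Schwarz completes (a).

The inflow from everything other than stage $k$ is $O(R^{-1/2})$. In the time $\Omega_kt$, stage $k$ and the hub therefore obey the fixed linear system of Lemma 4(c), with an extra input $O(R^{-1/2})$. Variation of constants gives (b). ∎

### 7) Proof of Lemma 7

Let $\bar p(r):=\sum_i|\gamma_i|\cos\nu_ir$. Choose $r_0\in(0,H)$ with $\bar p''\le-3\kappa/4$ on $[-r_0,r_0]$. By rational independence, $\bar p(r)<p^*$ for $r\ne0$. So there is $\eta>0$ with $\bar p\le p^*-2\eta$ for $r_0\le|r|\le H$.

Suppose $p(s)\ge p^*-\varepsilon$. Then each $\nu_is$ is within $O(\sqrt\varepsilon)$ of a phase that maximizes $\gamma_i\cos(\cdot)$. Hence $p(s+\cdot)$ and its second derivative are uniformly within $O(\sqrt\varepsilon)$ of $\bar p$ and $\bar p''$. For small $\varepsilon$ this gives
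$$p''(s+r)\le-\kappa/2\quad(|r|\le r_0),\qquad p(s+r)\le p^*-\eta\le p(s)-5\varepsilon\quad(r_0\le|r|\le H).$$

By Kronecker's theorem the flow $s\mapsto(\nu_1s,\nu_2s,\nu_3s)$ on the torus is minimal. Such points $s$ therefore occur with bounded gaps.

Replace each of them by the maximizer of $p$ on $[s-r_0,s+r_0]$, which is an interior point. The new points still have bounded gaps and satisfy $p(s)\ge p^*-\varepsilon$, so the estimates above apply to them. They also satisfy $p'(s)=0$. Since $|p''|\le\kappa$,
$$-\kappa r^2/2\le p(s+r)-p(s)\le-\kappa r^2/4\qquad(|r|\le r_0).$$
As $\kappa w^2=2\varepsilon$, both claims follow. ∎
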